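# On Halving the KL Divergence in Margin Bounds for Voting Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Dirichlet margin bound of Biggs, Zantedeschi and Guedj (2022) can be improved when its posterior is highly concentrated: by a factor of exactly two. For every log-concave prior and any number of classes, the KL divergence in the bound can be multiplied by $\frac12+\eta$, at an additive cost linear in the number of voters. We then construct binary examples showing that $\frac12$ is optimal. They apply to every bound that depends on the weights and the empirical margin loss, on all but a vanishing fraction of the simplex.

## 1 Introduction

A weighted majority vote that wins by a wide margin on most of its training sample tends to generalise. Schapire et al. (1998) first quantified this, and their bound was refined by Gao and Zhou (2013) and by Larsen and Schalburg (2025). When there are many voters, the last of these matches the lower bounds of Grønlund et al. (2019, 2020) up to constants.

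Biggs, Zantedeschi and Guedj (2022), henceforth BZG, took another route. They surround the weight vector with a Dirichlet posterior, apply a PAC-Bayes inequality, and use the margin to remove the randomness. Their bound is especially strong when there are few voters relative to the margin, where its complexity grows only logarithmically in the inverse margin. This complexity also depends on the weights, a property that they single out for further study. Existing lower bounds cover neither feature.

**Our contribution.** The KL divergence in such a bound pays for locating the weights to the precision set by the margin. We show that for a log-concave prior, half of this payment is unnecessary. The reason is geometric: the number of distinguishable loss patterns on a convex set of weights is roughly the square root of the number of distinguishable weights. We also show that the remaining half is necessary. Together the two results give the sample complexity of margin certificates in this regime, including its leading constant.

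**Outline.** Notation and a summary come first. Section 2 reviews earlier bounds, and Section 3 states and proves our two main theorems. Section 4 deduces the sample complexities, and Section 5 discusses limitations.

### 1.1 Notation and setting

There are $d\ge2$ voters $h_i:\mathcal X\to\mathcal Y$, with $\mathcal Y$ finite, and weights $\theta$ in the simplex $\Delta^d$. As in BZG, the margin is
$$M(\theta,x,y)=\frac12\sum_{i:h_i(x)=y}\theta_i-\frac12\max_{l\ne y}\sum_{i:h_i(x)=l}\theta_i .$$
The risk $L_0(\theta)$ is the probability that $M\le0$ under the data distribution $\mathcal D$. The margin loss $\hat L_\gamma(\theta)$ is the fraction of the sample $S\sim\mathcal D^m$ on which $M\le\gamma$.

We write $\mathrm{kl}(u,v)$ for the Bernoulli KL divergence and $\mathrm{kl}^{-1}(u,t)=\sup\{v:\mathrm{kl}(u,v)\le t\}$. The KL divergence between Dirichlet laws is $\mathbb D_{\rm Dir}(\alpha,\beta)$.

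The norm $\|\cdot\|$ is Euclidean, with unit ball $B$, and $\mathcal N(\Theta,\rho)$ is the least number of balls of radius $\rho$ covering $\Theta$. We use $\wedge$ and $\vee$ for minimum and maximum. The constant $C$ is absolute and $C_\eta$ depends only on $\eta$; both may change between occurrences.

### 1.2 Overview of results

Suppose we wish to infer $L_0(\theta)<\epsilon$ from $\hat L_\gamma(\theta)\le\tau$, where $0\le\tau<\epsilon$. Put
$$\Lambda=\log\frac1\epsilon,\qquad R=\frac{\Lambda}{d\gamma^2}.$$
The BZG bound needs a posterior of concentration about $dR$, so $R$ is the concentration per voter. Our upper bound is non-asymptotic. For the matching statements, all parameters depend on $d\to\infty$, with
$$R\to\infty,\qquad R\le d,\qquad \log(R\log d)=o(\Lambda),\qquad \Lambda\le d^{1/4}.\tag{1}$$

At fixed confidence, and for $\log m\le d$, the inference requires the following values of $m\,\mathrm{kl}(\tau,\epsilon)$.

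| Bound | Required $m\,\mathrm{kl}(\tau,\epsilon)$ |
|---|---|
| Larsen and Schalburg (binary) | $O(dR\log d)$ |
| VC theory (binary) | $O(d\Lambda)$ |
| BZG with uniform prior, every $\theta$ | at least $(\frac12-o(1))\,d\log R$ |
| **Ours, every $\theta$** | $(\frac14+o(1))\,d\log R$ |
| **Any valid bound, most $\theta$** | at least $(\frac14-o(1))\,d\log R$ |

For example, let $\gamma=d^{-1/2}$ and $m=d^2$. The worst-case risk of a vote with zero margin loss is then
$$\Big(\frac14+o(1)\Big)\frac{d\log\log m}{m}.$$

## 2 Background

### 2.1 PAC-Bayes bounds with Dirichlet posteriors

Dirichlet posteriors over votes were introduced by Zantedeschi et al. (2021). Building on them, Theorem 2 of BZG states that with probability at least $1-\delta$, for all $\theta$ and $K>0$,
$$L_0(\theta)\le \mathrm{kl}^{-1}\Big(\hat L_\gamma(\theta)+e^{-(K+1)\gamma^2},\ \frac{\mathbb D_{\rm Dir}(K\theta,\beta)+\log\frac{2\sqrt m}\delta}{m}\Big)+e^{-(K+1)\gamma^2}.\tag{2}$$
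Their experiments use the uniform prior $\beta=\mathbf 1$. Other de-randomisations have since been given by Leblanc and Germain (2025) and, for a single draw from the posterior, by Bastian et al. (2026).

We quote (2) as published, although the constant in its exponent rests on an inequality (their Theorem 4) that is slightly too strong. For a tied binary vote with $\gamma=3/(2\sqrt{K+1})$ and $K\to\infty$, that inequality would bound the standard normal tail at $3$ by $e^{-9}$, which is false. Our proofs do not use it, and a constant rescaling of $K$ affects none of our leading terms.

**Our contributions.** We halve the coefficient of the divergence in (2). No de-randomisation step is involved.

### 2.2 Margin bounds and lower bounds

At risk level $\epsilon$, the bound of Larsen and Schalburg (2025) has complexity of order $\gamma^{-2}\Lambda\log d=dR\log d$. The matching constructions of Grønlund et al. (2019, 2020) need many voters and do not reach regime (1).

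For halfspaces with real features and no margin condition, the VC complexity $d\Lambda$ is tight up to constants (Zhivotovskiy and Hanneke, 2018; Kontorovich and Larsen, 2026). The construction places points on orthogonal circles and misclassifies an under-sampled point of each circle.

**Our contributions.** We keep this block design, with spheres in place of circles. We realise it with $\pm1$-valued voters and a prescribed margin while losing almost no dimension. We also place the bad weights inside any given set of non-negligible volume, which lets us treat weight-dependent bounds.

## 3 Main results

Our first theorem allows any log-concave prior and any posterior as concentrated as the one in (2).

**Theorem 1.** *Fix $\eta,\delta\in(0,1)$, a margin $\gamma>0$, a distribution $\mathcal D$, a sample size $m$ and a log-concave probability measure $P$ on $\mathbb R^d$. With probability at least $1-\delta$, for all $\theta\in\Delta^d$, all $K\ge\gamma^{-2}$ and all $Q$ with $\mathbb E_{\xi\sim Q}\|\xi-\theta\|^2\le\frac1{K+1}$,*
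$$L_0(\theta)\wedge\tfrac12\ \le\ \mathrm{kl}^{-1}\Big(\hat L_\gamma(\theta),\ \frac{(\frac12+\eta)\,\mathrm{KL}(Q,P)+C_\eta\,(d+\log\frac m\delta)}{m}\Big)\ \vee\ e^{-(K+1)\gamma^2}.$$

The posterior $Q=\mathrm{Dir}(K\theta)$ qualifies, since its total variance is $\sum_i\theta_i(1-\theta_i)/(K+1)$. The prior $\mathrm{Dir}(\beta)$ is log-concave whenever all $\beta_i\ge1$. The truncation at $\frac12$ is irrelevant when the right-hand side is below $\frac12$, and nothing depends on the number of classes.

### 3.1 A matching lower bound

A weight-dependent bound could escape a single hard example by being large at the offending weights. Our second theorem rules this out. Let $\mathcal X=\{\pm1\}^d$, $\mathcal Y=\{\pm1\}$ and $h_i(x)=x_i$.

**Theorem 2.** *Fix $c_0<\frac14$ and $\eta>0$. Assume (1), $0\le\tau<\epsilon$ and*
$$m\,\mathrm{kl}(\tau,\epsilon)\le c_0\,d\log R .$$
*For all large $d$ and every $G\subseteq\Delta^d$ of uniform measure at least $\eta$, there is a distribution $\mathcal D$ under which, with probability at least $1-2\eta$, some $\theta\in G$ has $\hat L_\gamma(\theta)\le\tau$ and $L_0(\theta)=\epsilon$.*

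### 3.2 Proof of the upper bound

The factor $\frac12$ comes from the next theorem. Given examples $(x_j,y_j)_{j\le n}$, let $F_\theta\in[0,1]^n$ be the vector of ramp losses,
$$F_{\theta,j}=0\vee\big(1-M(\theta,x_j,y_j)/\gamma\big)\wedge1 .$$

**Theorem 3.** *Let $\Theta\subseteq\Delta^d$ be compact and convex, $\rho>0$ and $k\in[n]$. Put $\Theta_k=\{\theta\in\Theta:\|F_\theta\|_1\le k\}$ and $\lambda=\sqrt{\log(2n/k)}$. There is a map $w:\Theta_k\to\mathbb R^d$ such that, for all $\theta,\theta'\in\Theta_k$ and $s\in(0,1]$,*
$$\|F_\theta-F_{\theta'}\|^2\le\frac{k\rho\lambda}{4\gamma}\,\|w(\theta)-w(\theta')\|^2,\qquad \mathcal N\big(w(\Theta_k),s\big)\le\Big(\frac Cs\Big)^d\sqrt{\mathcal N(\Theta,\rho)} .$$

The map $w$ adds to $\theta$ a subgradient of a convex function, after a linear change of coordinates. This is the parametrisation of Minty (1962). The same idea halves the exponent in polytope approximation of convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975). Here we must also keep all other losses down to $C^d$.

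We use three published results.

- **M-ellipsoids** (Milman, 1986; Milman and Pajor, 2000). For each convex body in $\mathbb R^d$ there is an ellipsoid such that each of the two is covered by $C^d$ translates of the other.
- **Sudakov's inequality** (Vershynin, 2018, §7.4). For $V\subseteq\mathbb R^d$, $t>0$ and a standard Gaussian vector $g$, we have $t\sqrt{\log\mathcal N(V,t)}\le C\,\mathbb E\sup_{v\in V}g\cdot v$.
- **Dudley's tail bound** (Vershynin, 2018, Theorem 8.1.6). Suppose $\mathbb E e^{t(X_v-X_{v'})}\le e^{t^2\|v-v'\|^2/2}$ for all real $t$ and $v,v'\in V$. Then, with probability at least $1-2e^{-H}$,
$$\sup_{v,v'}|X_v-X_{v'}|\le C\int_0^\infty\sqrt{\log\mathcal N(V,t)}\,dt+C\sqrt H\operatorname{diam}V .$$

It is convenient to work with $J(u,v)=\sqrt{\mathrm{kl}(u,v\wedge\frac12)}$ when $u<v\wedge\frac12$, and $J(u,v)=0$ otherwise. This function is non-increasing in $u$, non-decreasing in $v$, and at most $\sqrt{2(v\wedge\frac12)}$. Appendix B shows that
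$$J(u,v)\ge\sqrt{v\wedge\tfrac12}-\sqrt u,\qquad |J(u,v)-J(u',v')|\le4|\sqrt u-\sqrt{u'}|+4|\sqrt v-\sqrt{v'}|.\tag{3}$$

Theorem 3 leads to a bound for convex sets of weights.

**Theorem 4.** *Fix $\eta,\delta\in(0,1)$, a compact convex $\Theta\subseteq\Delta^d$ and an integer $b\ge1$. With probability at least $1-\delta$, every $\theta\in\Theta$ with $L_0(\theta)\ge e^{-b}$ satisfies*
$$m\,J\big(\hat L_\gamma(\theta),L_0(\theta)\big)^2\le\big(\tfrac12+\eta\big)\log\mathcal N\big(\Theta,\gamma/\sqrt b\big)+C_\eta\big(d+\log\tfrac m\delta\big).$$

We first deduce Theorem 1, and then prove Theorems 3 and 4.

**Proof of Theorem 1.** For integers $b,t\ge1$, let $\rho_b=\gamma/\sqrt b$ and
$$V_b(\theta)=-\log\mathbb E_{\xi\sim P}\exp\big(-d\|\xi-\theta\|^2/\rho_b^2\big),\qquad \Theta_{b,t}=\{\theta\in\Delta^d:V_b(\theta)\le t\}.$$
Convolution with a Gaussian preserves log-concavity (Prékopa, 1973). Hence $V_b$ is convex, and $\Theta_{b,t}$ is compact and convex.

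Let $\Xi$ be a maximal $\rho_b$-separated subset of $\Theta_{b,t}$. At most $(2j+3)^d$ of its points lie within $(j+1)\rho_b$ of any $\xi$, so
$$|\Xi|e^{-t}\le\sum_{\theta\in\Xi}e^{-V_b(\theta)}\le\sum_{j\ge0}(2j+3)^de^{-dj^2}\le5^d .$$
Thus $\log\mathcal N(\Theta_{b,t},\rho_b)\le t+2d$. Apply Theorem 4 to every $\Theta_{b,t}$ with failure probability $\delta/(4b^2t^2)$. These probabilities sum to less than $\delta$.

Now take $\theta,K,Q$ as in the statement and put $p=L_0(\theta)\wedge\frac12$. We may assume that $p>e^{-(K+1)\gamma^2}$ and that $\mathrm{KL}(Q,P)$ is finite. If $p\le1/m$, then $mJ^2\le2$ and we are done. Otherwise $b=\lceil\log(1/p)\rceil$ is at most both $1+\log m$ and $2(K+1)\gamma^2$. The Donsker–Varadhan inequality gives
$$V_b(\theta)\le\mathrm{KL}(Q,P)+d\rho_b^{-2}\,\mathbb E_Q\|\xi-\theta\|^2\le\mathrm{KL}(Q,P)+2d .$$
Use $t=\lceil\mathrm{KL}(Q,P)+2d\rceil$, and absorb the term $C_\eta\log t$ into $\eta t$ plus a constant. Then
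$$mJ\big(\hat L_\gamma(\theta),L_0(\theta)\big)^2\le(\tfrac12+2\eta)\,\mathrm{KL}(Q,P)+C_\eta\big(d+\log\tfrac m\delta\big).$$
Halving $\eta$ and inverting $\mathrm{kl}$ completes the proof. ∎

**Proof of Theorem 3.** *A monotone map.* Let $E_{j,l}=\{i:h_i(x_j)=l\}$. The margin $M_j(\theta)=M(\theta,x_j,y_j)$ is the minimum of $\theta\cdot a$ over the vectors $a=\frac12(\mathbf 1_{E_{j,y_j}}-\mathbf 1_{E_{j,l}})$ with $l\ne y_j$. Let $a_j(\theta)$ be a minimiser, and define
$$\mu(\theta)=-\sum_jF_{\theta,j}\,a_j(\theta).$$
We have $(\theta'-\theta)\cdot a_j(\theta)\ge M_j(\theta')-M_j(\theta)$. The ramp is non-increasing and $1/\gamma$-Lipschitz. Therefore
$$(\theta-\theta')\cdot\big(\mu(\theta)-\mu(\theta')\big)\ge\sum_j(F_{\theta,j}-F_{\theta',j})\big(M_j(\theta')-M_j(\theta)\big)\ge\gamma\|F_\theta-F_{\theta'}\|^2.\tag{4}$$

*Covering its range.* Let $g$ be standard Gaussian and $G_j=\max_l|\sum_{i\in E_{j,l}}g_i|$, so that $|g\cdot a_j(\theta)|\le G_j$. For each $j$ the sets $E_{j,l}$ partition $[d]$, which gives
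$$\mathbb E e^{G_j^2/(4d)}\le1+\sum_l\Big[\Big(1-\frac{|E_{j,l}|}{2d}\Big)^{-1/2}-1\Big]\le1+\sum_l\frac{|E_{j,l}|}d=2 .$$
Let $Y$ be the average of the $k$ largest $G_j$. Then $g\cdot\mu(\theta)\le kY$ on $\Theta_k$. By Jensen's inequality,
$$e^{(\mathbb EY)^2/(4d)}\le \frac1k\sum_j\mathbb E e^{G_j^2/(4d)}\le \frac{2n}k,$$
so $\mathbb EY\le2\lambda\sqrt d$. Sudakov's inequality now gives $\mathcal N(\mu(\Theta_k),k\lambda)\le C^d$.

*Covering the weights.* Let $\Sigma B$ be an M-ellipsoid of $\rho^{-1}\Theta+B$, with $\Sigma$ symmetric positive definite. Put $A=(\Sigma+I)^{1/2}$, so that $\Sigma B\subseteq A^2B\subseteq\Sigma B+B$.

By the first inclusion, $C^d$ translates of $A^2B$ cover $\rho^{-1}\Theta$. By the second, $C^d\mathcal N(\Theta,\rho)$ balls of radius $3$ cover $A^2B$. Comparing volumes,
$$(\det A)^2\le C^d\,\mathcal N(\Theta,\rho).$$

*Combining the two.* Define
$$w(\theta)=\frac{A^{-1}\theta}{\rho}+\frac{A\mu(\theta)}{k\lambda}.$$
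The first claim follows from (4), the symmetry of $A$, and the inequality $\|u+v\|^2\ge4u\cdot v$.

Each summand of $w$ lies in a union of $C^d$ translates of $AB$, so $C^d$ translates of $2AB$ cover $w(\Theta_k)$. Since $B\subseteq AB$, a volume argument gives $\mathcal N(2AB,s)\le(5/s)^d\det A$. This proves the second claim. ∎

**Proof of Theorem 4.** To preserve the leading constant we use an enlarged ghost sample, as in Devroye (1982) and Catoni (2007). Fix an integer $T\ge5$. Draw $n=Tm$ independent examples in $m$ groups of $T$, and form $S$ by selecting one uniformly from each group. For $F\in[0,1]^n$, let $\bar F$ be its average over all examples and $\hat F$ its average over those selected.

*Step 1: condition on the $n$ examples.* Take $\rho=\gamma/\sqrt b$ and any $k\in[n]$ with $k\ge ne^{-b}/2$. Then $\lambda^2\le4b$, so Theorem 3 gives $\|F_\theta-F_{\theta'}\|\le\sqrt k\,\|w(\theta)-w(\theta')\|$.

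Partition $\{\theta\in\Theta:k-1<\|F_\theta\|_1\le k\}$ into cells whose images under $w$ lie in balls of radius $s$. The value $s\le1$ will depend only on $T$. Over all $k$, the number of cells is at most
$$W=n(C/s)^d\sqrt{\mathcal N(\Theta,\rho)}.$$
Put $H=d+\log(6W/\delta)$ and $\zeta=\sqrt{H/m}$, and fix one loss vector $F^\circ$ from each cell.

The selections are independent. By the Chernoff–Hoeffding bound, except with probability $e^{-H}$,
$$J(\hat F^\circ,\bar F^\circ)\le\zeta.\tag{5}$$
By Hoeffding's lemma, $X_F=m(\hat F-\bar F)$ satisfies the hypothesis of Dudley's bound. The loss vectors of a cell have diameter at most $2s\sqrt k$, and covering number at most $(1+2s\sqrt k/t)^d$ at radius $t$. Hence, except with probability $2e^{-H}$, throughout the cell
$$|X_F-X_{F^\circ}|\le Cs\sqrt{kH}.\tag{6}$$
With probability at least $1-\delta/2$, (5) and (6) hold in all cells.

On this event take $F$ in the cell of $F^\circ$, and write $u=(\hat F^\circ)^{1/2}$. By (3) and (5), $(\bar F^\circ)^{1/2}\le\sqrt2(u+\zeta)$. As $k<n\bar F^\circ+1$, it follows that $\sqrt{k/m}\le3\sqrt T(u+\zeta)$. Also $|\bar F-\bar F^\circ|\le1/m$. So (6) gives, with $\sigma=Cs\sqrt T$,
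$$u^2\le\hat F+\tfrac1m+\sigma\zeta(u+\zeta),\qquad\text{whence}\qquad u\le\hat F^{1/2}+m^{-1/2}+(\sigma+\sqrt\sigma)\zeta .$$
Choose $s$ so that $4(\sigma+\sqrt\sigma)\le1/T$. Then (3), (5) and monotonicity yield
$$J(\hat F_\theta,\bar F_\theta)\le(1+\tfrac1T)\zeta+\tfrac8{\sqrt m}\quad\text{for all }\theta\in\Theta\text{ with }\bar F_\theta\ge\tfrac12e^{-b}.\tag{7}$$

*Step 2: remove the ghost sample.* Suppose that some $\theta\in\Theta$ with $L_0(\theta)\ge e^{-b}$ has
$$(1-\tfrac4T)\,J\big(\hat L_\gamma(\theta),L_0(\theta)\big)>(1+\tfrac1T)\zeta+\tfrac{14}{\sqrt m}.\tag{8}$$
Choose one as a function of $S$, and put $p=L_0(\theta)\wedge\frac12\ge e^{-b}$. Since $J^2\le2p$, we have $mp\ge98$.

Let $v$ be the average ramp loss of $\theta$ on the unselected examples, which are independent of $S$. Given $S$, its mean $\bar v$ is at least $p$ and its variance is at most $\bar v/m$. By Chebyshev's inequality, with conditional probability at least $\frac12$,
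$$\sqrt v\ge\sqrt{\bar v}-\sqrt{2/m}\ge\sqrt p-\sqrt{2/m}.$$
In that case $\bar F_\theta\ge\frac45v\ge p/2$. Moreover $\bar F_\theta=(1-\frac1T)v+\frac1T\hat F_\theta$, so concavity of the square root and (3) give
$$\sqrt p-\bar F_\theta^{1/2}\le\sqrt{2/m}+\tfrac1T\big(\sqrt p-\hat F_\theta^{1/2}\big)\le\sqrt{2/m}+\tfrac1TJ(\hat F_\theta,p).$$
Using (3) again, together with $\hat F_\theta\le\hat L_\gamma(\theta)$,
$$J(\hat F_\theta,\bar F_\theta)\ge(1-\tfrac4T)\,J\big(\hat L_\gamma(\theta),L_0(\theta)\big)-\tfrac6{\sqrt m}.$$
By (8), this violates (7). So (8) has probability at most $\delta$. Finally, take $T$ large in terms of $\eta$ and square the negation of (8). ∎

### 3.3 Proof of the lower bound

We need Boolean voters to imitate real-valued features without losing dimension. The following lemma does this. It refines the Fourier form (Bshouty, 2009) of the coin-weighing construction of Lindström (1965). That construction is triangular, and we use a linear code to make it diagonal.

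For $A\subseteq[r]$ and $u\in\mathbb F_2^r$, write $\chi_A(u)=(-1)^{\sum_{i\in A}u_i}$. Let $\mathcal T_q=\{-1,-1+\frac2q,\dots,1\}$.

**Lemma 5.** *For large $r$ there is a family $\mathcal A$ of $(1-o(1))2^r$ subsets of $[r]$ with the following property. If $q\le2^{r/3}$ is a power of two, $A\in\mathcal A$ and $t\in\mathcal T_q$, then some $g_{A,t}:\mathbb F_2^r\to\{\pm1\}$ satisfies*
$$2^{-r}\sum_ug_{A,t}(u)\chi_{A'}(u)=t\,\mathbf 1_{A'=A}\qquad\text{for all }A'\in\mathcal A.$$

We also use the spread lemma of Alweiss et al. (2021), in the form of Frankston et al. (2021, Theorem 1.6 and Remark 2.2). A family $\mathcal V$ of $\ell$-element subsets of a finite set is *$\kappa$-spread* if each set $I$ is contained in at most $\kappa^{-|I|}|\mathcal V|$ members. Keep each element independently with probability at least $C\kappa^{-1}\log\ell$. The lemma says that some member is then kept entirely, with probability tending to one as $\ell\to\infty$.

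**Proof of Theorem 2.** Decreasing $\eta$ strengthens the claim, so assume that $\eta<\frac1{20}$ and $c_0<(1-5\eta)(\frac14-\eta)$. All estimates are for large $d$.

*Step 1: parameters.* Let $k_0=\Lambda/\log R$, which tends to infinity. Choose integers $r,k$ and a power of two $q$ with
$$\frac d{k_0}\le2^r<\frac{2d}{k_0},\qquad k=\Big\lfloor\frac{(1-\eta)d}{2^r}\Big\rfloor,\qquad \tfrac12R^{1/4-\eta}<q\le R^{1/4-\eta}.$$
Then $k_0/4\le k\le k_0$ and $k2^r=(1-\eta-o(1))d$. By (1), $q\le d^{1/4}\le2^{r/3}$, so Lemma 5 applies.

We find a spherical code in $\mathcal T_q^k$ by the pigeonhole argument of Behrend (1946). The squared norm takes at most $kq^2$ values on this grid. A ball of radius $2\sqrt k/q$ about a grid point contains at most $e^k(\sum_{j\in\mathbb Z}e^{-j^2})^k\le5^k$ grid points. Greedy selection on the most populated sphere therefore gives $Z\subseteq\mathcal T_q^k$ and $\varrho\le k$ with
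$$z\cdot z=\varrho,\qquad z\cdot z'\le\varrho-2k/q^2\qquad(z\ne z'\in Z).\tag{9}$$
Its size $N=|Z|$ lies between $q^k/(kq^25^k)$ and $(q+1)^k$. Thus $\log N=(\frac14-\eta+o(1))k\log R$, and
$$\frac\Lambda{20}\le\log N\le\Lambda,\qquad |\mathcal A|\log N=(1-\eta)\big(\tfrac14-\eta+o(1)\big)\,d\log R.\tag{10}$$

*Step 2: points and perturbations.* Index $k2^r$ of the voters by $(u,i)\in\mathbb F_2^r\times[k]$. Call the others, at least $\eta d$ in number, *spare*. Fix signs $\sigma_{u,i}$, to be chosen below. For $(A,z)\in\mathcal A\times Z$ and $v=(v_A)_A\in Z^{\mathcal A}$, define vectors in $\mathbb R^d$ that vanish on the spare coordinates by
$$x^{A,z}_{u,i}=\sigma_{u,i}\,g_{A,z_i}(u),\qquad \omega^v_{u,i}=-2^{-r/2}\sigma_{u,i}\sum_{A\in\mathcal A}v_{A,i}\,\chi_A(u).$$
Parseval's identity gives $\|\omega^v\|^2=|\mathcal A|\varrho\le d$, so $\|\omega^v\|_1\le d$. Lemma 5 gives
$$\omega^v\cdot x^{A,z}=-2^{r/2}\,v_A\cdot z.\tag{11}$$

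*Step 3: moving the family into $G$.* Let $\omega$ have independent standard exponential coordinates, so that $\omega/\|\omega\|_1$ is uniform on $\Delta^d$. Let the signs be uniform and independent. With probability $1-o(1)$,
$$\|\omega\|_1\le2d,\quad\|\omega\|_\infty\le2\log d,\quad\sum_{i\text{ spare}}\omega_i\ge\frac{\eta d}2,\quad\max_{A,z}|\omega\cdot x^{A,z}|\le d^{3/4}.\tag{12}$$
The first three conditions are standard, and imply $\|\omega\|^2\le4d\log d$. Given them, Hoeffding's inequality bounds the failure probability of the last by $2de^{\Lambda}\exp(-\sqrt d/(8\log d))=o(1)$.

Let $G'$ be the set of $\omega\in\mathbb R_+^d$ that satisfy (12) and have $\omega/\|\omega\|_1\in G$. Fix signs for which $G'$ has probability at least $\eta/2$. The density of $\omega$ is at most one, so $G'$ has Lebesgue volume at least $\eta/2$.

Every translate $G'-\omega^v$ lies in the $\ell_1$-ball of radius $3d$, whose volume is at most $(6e)^d$. By averaging, some point $\omega^0$ lies in at least a fraction $\frac\eta2(6e)^{-d}\ge e^{-3d}$ of these translates. That is,
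$$\mathcal V=\{v:\omega^0+\omega^v\in G'\}\quad\text{has}\quad|\mathcal V|\ge e^{-3d}N^{|\mathcal A|}.\tag{13}$$
For $v\in\mathcal V$, let $\theta^v\in G$ be the normalisation of $\omega^0+\omega^v$.

*Step 4: setting the spare voters.* Put $\Gamma=2^{r/2}k/q^2$. Since $\gamma d=\sqrt{d\Lambda/R}$ and $R\le d$,
$$\Gamma\ge\frac{\sqrt{kd/2}}{q^2}\ge\frac{\gamma d\,R^{2\eta}}{\sqrt{8\log R}}\ge\gamma d\,R^\eta\ge d^\eta .$$
Also $2^{r/2}\varrho\le\sqrt{kd}=o(d)$, so (11) and (12) give $|\omega^0\cdot x^{A,z}|=o(d)$.

The spare coordinates of $\omega^0$ are those of a point of $G'$. Fill the spare coordinates of $x^{A,z}$ with $-1$, and flip them to $+1$ one at a time. The inner product with $\omega^0$ moves from below $-\eta d/3$ to above $\eta d/3$, in steps of at most $4\log d\le\Gamma$. Some completion $\tilde x^{A,z}\in\{\pm1\}^d$ therefore has
$$2^{r/2}\varrho-\Gamma\le\omega^0\cdot\tilde x^{A,z}<2^{r/2}\varrho .$$
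By (9) and (11), $(\omega^0+\omega^v)\cdot\tilde x^{A,z}$ is negative if $z=v_A$, and at least $\Gamma$ otherwise. Since $M(\theta,x,+1)=\theta\cdot x/2$, every $v\in\mathcal V$ satisfies
$$M(\theta^v,\tilde x^{A,z},+1)\ \begin{cases}<0&\text{if }z=v_A,\\ \ge\Gamma/(4d)>\gamma&\text{otherwise.}\end{cases}\tag{14}$$

*Step 5: the distribution.* Identify $v$ with its graph $\{(A,v_A):A\in\mathcal A\}$, and put $\kappa=N^{1-\eta}$. Take a maximal set $I$ that is contained in at least $\kappa^{-|I|}|\mathcal V|$ members of $\mathcal V$. By maximality, the family
$$\mathcal V'=\{v\setminus I:I\subseteq v\in\mathcal V\}$$
is $\kappa$-spread.

At most $N^{|\mathcal A|-|I|}$ graphs contain $I$, so (13) gives $N^{\eta|I|}\le e^{3d}$. By (10), $|I|=o(|\mathcal A|)$. Let $\mathcal A'$ consist of the $\ell=|\mathcal A|-|I|$ indices that do not appear in $I$.

The distribution $\mathcal D$ gives mass $\epsilon/\ell$ to $(\tilde x^{A,z},+1)$ for each $(A,z)\in\mathcal A'\times Z$. This uses mass $\epsilon N\le1$. The rest goes to $(\mathbf 1,+1)$, where every margin is $\frac12>\gamma$. By (14), $L_0(\theta^v)=\epsilon$ whenever $I\subseteq v\in\mathcal V$.

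*Step 6: under-sampled points.* Let $a=\eta^{-1/2}$ and $m'=(\sqrt m+a)^2$. Regard $S$ as the start of an infinite i.i.d. sequence, and take an initial segment of independent $\mathrm{Poisson}(m')$ length. By Chebyshev's inequality, the segment contains $S$ with probability at least $1-\eta$.

The counts of the pairs $(A,z)$ in this segment are independent Poisson variables of mean $\nu'=m'\epsilon/\ell$. Call a pair *light* if its count is at most $m\tau/\ell$, and let $\pi$ be the probability of this.

Put $\nu=\big(0\vee(\sqrt{m\tau/\ell}-a)\big)^2$. By Chebyshev's inequality again, a $\mathrm{Poisson}(\nu)$ variable is at most $m\tau/\ell$ with probability at least $1-\eta$. Let $\Psi(x,y)=x\log(x/y)+y-x$ be the KL divergence between Poisson laws. Data processing gives
$$(1-\eta)\log(1/\pi)\le\Psi(\nu,\nu')+\log2 .$$
Since $\Psi(x,y)=\lim_{n\to\infty} n\,\mathrm{kl}(x/n,y/n)$, the Lipschitz bound in (3) also holds for $\sqrt\Psi$ on $\{x\le y\}$. Moreover $\Psi\le\mathrm{kl}$. With (10) and the choice of $\eta$, we obtain
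$$\sqrt{\Psi(\nu,\nu')}\le\sqrt{m\,\mathrm{kl}(\tau,\epsilon)/\ell}+8a\le\sqrt{(1-4\eta)\log N}+8a .$$
Hence $\pi\ge N^{-(1-2\eta)}$, and so $\pi\kappa\ge N^\eta\ge e^{\eta\Lambda/20}$. By (1), this exceeds $C\log\ell$.

By the spread lemma, with probability $1-o(1)$ some member $v\setminus I$ of $\mathcal V'$ consists entirely of light pairs. If the segment also contains $S$, then (14) shows that $\theta^v$ makes at most $\ell\cdot m\tau/\ell=m\tau$ margin errors on $S$. ∎

**Proof of Lemma 5.** Let $w=r^{2/3}$ and $\mathcal A=\{A:\big||A|-r/2\big|\le w\}$. This family contains a fraction $1-o(1)$ of all subsets.

Fix $A\in\mathcal A$ and write $q=2^s$. Greedily choose $c_1,\dots,c_s\in\mathbb F_2^r$, supported outside $A$, so that every non-trivial linear combination has weight above $2w$. This is possible because each step excludes at most $q\sum_{j\le2w}\binom rj\le2^{r/3+o(r)}$ of at least $2^{r/2-w}$ candidates.

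Take $\varphi:\mathbb F_2^s\to\{\pm1\}$ with mean $t$, and set
$$g_{A,t}(u)=\chi_A(u)\,\varphi(c_1\cdot u,\dots,c_s\cdot u).$$
Expanding $\varphi$ in characters writes $g_{A,t}$ as $t\chi_A$ plus multiples of characters $\chi_{A\cup D}$. Each $D$ here is the support of a non-trivial combination of the $c_j$. Then $|A\cup D|>r/2+w$, so $A\cup D\notin\mathcal A$. ∎

## 4 Comparison of bounds

Fix $\delta\in(0,1)$. A *certificate* is a measurable function $U(\theta,u)$, non-decreasing in $u$, with the following property. For all voters and distributions, with probability at least $1-\delta$,
$$L_0(\theta)\le U(\theta,\hat L_\gamma(\theta))\quad\text{for all }\theta .$$
It may depend on $d,m,\gamma$ and $\delta$. We say that it *certifies* $\theta$ if $U(\theta,\tau)<\epsilon$, and we use the same word for the right-hand side of (2).

**Corollary 6.** *Assume (1) and $\log m\le d$. Fix $\eta\in(0,1)$ and put*
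$$m_\star=\frac{d\log R}{4\,\mathrm{kl}(\tau,\epsilon)} .$$
*The following hold as $d\to\infty$.*

1. *If $m\ge(1+\eta)m_\star$, some certificate certifies every $\theta\in\Delta^d$.*
2. *If $m\le(1-\eta)m_\star$, every certificate certifies only a fraction $o(1)$ of $\Delta^d$.*
3. *If $m\le(2-\eta)m_\star$, the bound (2) with $\beta=\mathbf 1$ certifies no $\theta$, whatever $K$ is used.*

**Proof.** For the first part, apply Theorem 4 with $\Theta=\Delta^d$ and $b=\lfloor\Lambda\rfloor+1$. For $\rho\le d^{-1/2}$, comparing volumes with the $\ell_1$-ball gives $\mathcal N(\Delta^d,\rho)\le(C/(\rho\sqrt d))^d$. Hence $\log\mathcal N(\Delta^d,\gamma/\sqrt b)\le\frac d2\log R+Cd$.

Running the theorem with parameter $\eta/4$, its right-hand side $H$ is smaller than $m\,\mathrm{kl}(\tau,\epsilon)$. Take $U=e^{-b}\vee\mathrm{kl}^{-1}(u,H/m)$, replaced by $1$ wherever it is at least $\frac12$.

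The second part is Theorem 2, with $G$ the certified set and an arbitrarily small parameter in place of $\eta$.

For the third part, certification by (2) requires both $K+1>dR$ and $m\,\mathrm{kl}(\tau,\epsilon)\ge\mathbb D_{\rm Dir}(K\theta,\mathbf 1)$. By (15) in Appendix A, this divergence is then at least $(\frac12-o(1))\,d\log R$. ∎

**The coefficient $\frac12$ is optimal**, already for Dirichlet posteriors and the uniform prior. Take $\gamma=d^{-1/2}$, $\epsilon=1/d$, $\tau=0$ and $K=d\log d$, so that $R=\log d$. By Appendix A, $\mathbb D_{\rm Dir}(K\theta,\mathbf 1)\le(\frac12+o(1))\,d\log R$ on a fraction $1-o(1)$ of the simplex. Theorem 1 with a coefficient $\alpha<\frac12$ would certify all these weights from $(2\alpha+o(1))m_\star$ examples. This contradicts part 2.

**Log-concavity cannot be dropped.** In the proof of Theorem 2, let $P$ be uniform on the weights $\theta^v$ and let $Q$ be the point mass at the bad one. By (10), $\mathrm{KL}(Q,P)\le\frac d4\log R$. Since $c_0$ may be arbitrarily close to $\frac14$, no coefficient below $1$ is valid for all priors.

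## 5 Discussion and conclusion

The small-kl form of (2) and its logarithmic dependence on the concentration are both correct in regime (1). Its leading constant is too large by a factor of two. Letting a bound depend on $\theta$ can improve on our constant only for a vanishing fraction of the weights.

Three limitations should be noted.

- Theorem 1 gains only when the divergence is large compared with $d+\log(m/\delta)$. We have not optimised $C_\eta$, and claim no numerical improvement on the datasets of BZG.
- Theorem 2 concerns bounds that hold for all weights at once, as (2) does. A particular learning algorithm may do better.
- We do not treat Dirichlet priors with some $\beta_i<1$. Nor do we determine the optimal constant outside (1), for instance when $\log R$ is comparable to $\log(1/\epsilon)$.

**Conclusion.** For majority votes with a log-concave prior, half of the KL divergence suffices to leading order, and no smaller fraction does. It would be useful to have a version of Theorem 1 with constants small enough to serve as a training objective.

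## A Estimates for the Dirichlet divergence

**Lower bound.** In the first $d-1$ coordinates, the uniform prior has density $(d-1)!\le(d-1)^{d-1}$. The law $\mathrm{Dir}(K\theta)$ has total variance at most $1/(K+1)$. Gaussians maximise entropy at given variance, so its entropy is at most $\frac{d-1}2\log\frac{2\pi e}{(d-1)(K+1)}$. Hence, for every $\theta$,
$$\mathbb D_{\rm Dir}(K\theta,\mathbf 1)\ge\frac{d-1}2\log\frac{K+1}{2\pi e(d-1)}.\tag{15}$$

**Upper bound.** Here $\Gamma$ and $\psi$ denote the gamma and digamma functions. Let $\mathsf e(\alpha)=\alpha+\log\Gamma(\alpha)+(1-\alpha)\psi(\alpha)$. The closed form of the divergence rearranges to
$$\mathbb D_{\rm Dir}(K\theta,\mathbf 1)=\mathsf e(K)-\sum_i\mathsf e(K\theta_i)+(d-1)\psi(K)-\log\Gamma(d).$$
The expansions of $\Gamma$ and $\psi$ at $0$ and $\infty$ give $|\mathsf e(\alpha)-\frac12\log\alpha|\le C(1+1/\alpha)$. Also $\psi(K)\le\log K$. So for $K\ge1$,
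$$\mathbb D_{\rm Dir}(K\theta,\mathbf 1)\le\frac d2\log\frac Kd+\frac12\sum_i\log\frac1{d\theta_i}+C\sum_i\frac1{K\theta_i}+Cd .$$

For uniform $\theta$, each $d\theta_i$ has density at most one. Thus the positive part of $\log\frac1{d\theta_i}$ has mean at most one. With probability at least $1-1/d$, all $d\theta_i$ exceed $d^{-2}$, and the expectation of $1/(d\theta_i)$ restricted to this event is at most $1+2\log d$.

Take $K=d\log d$. By Markov's inequality, with probability $1-o(1)$ both sums are at most $o(d\log\log d)$. The divergence is then at most $(\frac12+o(1))\,d\log\log d$.

## B Proof of the small-kl inequalities (3)

KL divergence dominates squared Hellinger distance, so $\mathrm{kl}(a^2,b^2)\ge(b-a)^2$. This gives the first inequality.

For the second, let $0<a<b\le1/\sqrt2$. Then
$$|\partial_a\,\mathrm{kl}(a^2,b^2)|=4a\log\frac ba+2a\log\frac{1-a^2}{1-b^2}\le4(b-a)+4a(a+b)(b-a)\le8(b-a),$$
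$$|\partial_b\,\mathrm{kl}(a^2,b^2)|=\frac{2(b^2-a^2)}{b(1-b^2)}\le8(b-a).$$
Dividing by $2\sqrt{\mathrm{kl}}\ge2(b-a)$ bounds both partial derivatives of $J(a^2,b^2)$ by $4$. The function is continuous, constant in $b$ for $b\ge1/\sqrt2$, and zero for $a\ge b\wedge1/\sqrt2$. It is therefore $4$-Lipschitz in each of $a$ and $b$. ∎
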